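# The Smoothness Threshold for Global Convergence of the (1,λ) Evolution Strategy with Lévy Mutations in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-elitist evolution strategy (ES) can be made to locate the global minimum of any continuous function, but it may lose that minimum again. We determine how smooth the function must be for self-adaptation to prevent this. The setting is the $(1,\lambda)$-ES with $\lambda\ge2$ on a cube with periodic boundary, with bounded step sizes and isotropic Lévy-type mutations of tail index $\alpha\in(0,2)$. Let $\beta\in(0,2)$. If $\beta>\alpha$, or if $\beta=\alpha<1$, then any self-adaptation rule clipped to an explicit shrinking window converges with probability one to the global minimum value of every $C^\beta$ function. If $\beta<\alpha$ and the dimension is at least four, then no rule does. In that case there is a single $C^\beta$ function on which every rule either stops exploring or returns to the global *maximum* infinitely often. The borderline case $\beta=\alpha\ge1$ remains open.

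**Keywords**

Convergence, evolution strategies, self-adaptation, non-elitist selection, Lévy mutations

## 1 Introduction

Self-adaptation makes an evolution strategy fast, but it can trap the search at a local optimum (Rudolph, 2001). Greenwood and Zhu (2001) answered this with a modified 1/5-success rule. Without any smoothness assumption, they proved that their elitist ES converges to the global minimum, up to any prescribed error bound. They also observed that Cauchy mutations serve as well as normal ones. For the non-elitist $(1,\lambda)$-ES they could prove only that the minimum is *located*, meaning that the best value ever seen converges. They stressed that the parent itself need not converge.

Can a better adaptation rule close this gap? Rudolph (1994) gave martingale conditions that suffice for non-elitist convergence, and Yin et al. (1995) analyzed the $(1,\lambda)$-ES by stochastic approximation. Linear rates are known on the sphere (Auger, 2005) and, with high probability, near nondegenerate local minima (Gissler, 2026). Fornasier et al. (2026) obtain global results for consensus-type strategies through large-population limits. On finite spaces, the theorems of Hajek (1988) and Cerf (1998) give convergence in probability, and smoothness plays no role. We know of no result that identifies the smoothness a non-elitist ES needs when all adaptation rules are allowed.

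In this paper we identify it for isotropic mutations with tail index $\alpha\in(0,2)$. These are the spherical versions of the Cauchy and Lévy mutations of Yao et al. (1999) and Lee and Yao (2004). On a periodic cube of dimension at least four, and for every $\lambda\ge2$, *the critical Hölder exponent of the objective function equals $\alpha$.* Above this exponent every suitably clipped rule converges (Theorem 1). The same holds at the exponent itself when $\alpha<1$. Below it, no rule converges on all functions (Theorem 3). In this setting, therefore, "locates" cannot be replaced by "converges" for the function class of Greenwood and Zhu.

The main work lies in the negative result. We construct a function on which always selecting the best offspring carries the parent to the global maximum, however small the steps are, as long as the search keeps exploring (Theorem 2). We first describe the algorithm.

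## 2 Background

The algorithm is shown in Figure 1.

1. Choose an initial parent $x_0$ and set $t=0$.
2. Choose a step size $\sigma_t$.
3. Generate offspring $y_j=x_t+\sigma_tZ_j$, $j=1,\dots,\lambda$, from fresh independent copies of a random vector $Z$.
4. Let $x_{t+1}$ be the first offspring that attains $\min_jf(y_j)$.
5. Increase $t$ and return to step 2.

Figure 1: The $(1,\lambda)$-ES.

We work under the following conditions.

($i$) The search space $E$ is the unit cube of $R^N$ with opposite faces identified. Thus $f$ is a continuous function on $R^N$ with period one in each variable. Its minimum is $f^*$.

($ii$) $\lambda\ge2$, and $Z$ has a rotation-invariant density $q(z)\asymp(1+|z|)^{-N-\alpha}$ with $0<\alpha<2$.

($iii$) $\sigma_t\in(0,1]$ is determined before the offspring of generation $t$ are drawn.

Here $\asymp$ means that the ratio lies between two positive constants. Some remarks are in order.

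1. Condition ($ii$) holds for the spherical Cauchy distribution, with $\alpha=1$, and for every isotropic $\alpha$-stable distribution (Blumenthal and Getoor, 1960).

2. A *rule* chooses $x_0$ and computes each $\sigma_t$ measurably from the points evaluated so far, their function values, and independent random numbers. Its memory is unlimited. It *converges on $f$* if $f(x_t)\to f^*$ with probability one.

3. For $\beta\le1$, the class $C^\beta$ consists of the bounded functions that are Hölder continuous with exponent $\beta$. For $1<\beta<2$, the gradient must be bounded and Hölder continuous with exponent $\beta-1$.

4. An offspring jumps a fixed distance with probability of order $\sigma_t^\alpha$. The amount of exploration is therefore measured by the *clock*
$$\tau_t=\sum_{u<t}\sigma_u^\alpha .$$

The letters $c$ and $C$ denote positive constants that depend only on $N,\lambda,q,\alpha,\beta$ and may change from line to line. When we consider one generation, $x$ is the parent, $\sigma$ is the step size and $x^*$ is the selected offspring. The *drift* of a function $g$ is
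$$\mathcal Dg=\mathbb E\,g(x^*)-g(x).$$

The density $q_\sigma$ of $\sigma Z$ satisfies
$$q_\sigma(z)\asymp\frac{\sigma^\alpha}{(\sigma+|z|)^{N+\alpha}},\qquad \text{Prob}\{\sigma|Z|>u\}\le C(\sigma/u)^\alpha. \tag{1}$$
Let $W$ be the shortest of $Z_1,\dots,Z_\lambda$. It is symmetric, and $\text{Prob}\{|W|>u\}\le Cu^{-2\alpha}$. Hence, for $\alpha<\nu<\min(2\alpha,2)$ and $g\in C^\nu$,
$$|\mathbb E\,g(x+\sigma W)-g(x)|\le C_{g,\nu}\,\sigma^\nu. \tag{2}$$
When $\nu>1$, this uses the fact that the linear Taylor term has mean zero. Similarly, if $g$ and its first two derivatives are bounded by $C$, then
$$|\mathbb E\,g(x+\sigma Z)-g(x)|\le C\,\mathbb E\min(\sigma^2|Z|^2,1)\le C\sigma^\alpha. \tag{3}$$

We use three standard facts, each valid with probability one.

- Adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum (the conditional Borel–Cantelli lemma; Durrett, 2019).
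- A martingale with bounded increments does not tend to $+\infty$ (Durrett, 2019). By the Doob decomposition, neither does a supermartingale with bounded increments.
- A bounded adapted sequence converges if its conditional drifts are at most a nonnegative, adapted, summable sequence (Robbins and Siegmund, 1971).

## 3 Clipped Self-Adaptation and its Convergence

Let any rule propose a step size, for example the modified 1/5-success rule. We clip the proposal to the window
$$D(\tau_t)^2\le\sigma_t\le D(\tau_t),\qquad D(\tau)=\exp(-e^\tau). \tag{4}$$
The window uses no information about $f$.

**Theorem 1** *Assume (i)–(iii) and (4), with any $N\ge1$. Let $f\in C^\beta$, where $\alpha<\beta<2$ or $\alpha=\beta<1$. Then $f(x_t)\to f^*$ with probability one.*

For $\beta>\alpha$ a short martingale argument, in the spirit of Rudolph (1994), is enough. For $\beta=\alpha$ the drift of $f$ can be of order $\sigma_t^\alpha$, which is not summable. We then replace $f$ by an average of its Lipschitz (Pasch–Hausdorff) envelopes over many scales.

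**Lemma 1** *Let $\alpha<1$ and $|f(x)-f(y)|\le|x-y|^\alpha$. For each $\delta\in(0,1/2]$ there is a continuous $\tilde f$ with $|\tilde f-f|\le\delta$ such that*
$$\mathcal D\tilde f\le C\delta^{1-\alpha}\sigma^\alpha\quad\text{for all $x$ and all }\sigma\le\exp(-\delta^{-C}).$$

*Proof.* For $\rho>0$ define
$$f_\rho(x)=\inf_y\,[f(y)+\rho^{\alpha-1}|x-y|].$$
This function has Lipschitz constant $\rho^{\alpha-1}$. The bracket is at least $f(x)$ when $|x-y|\ge\rho$. Hence the infimum is attained within distance $\rho$ of $x$, and
$$d_\rho=\frac{f(x)-f_\rho(x)}{\rho^\alpha}\in[0,1].$$

Put $\Delta=\sigma\max_j|Z_j|$ and $X=(\sigma|W|)^\alpha$. Since $f_\rho(x^*)\le f(x^*)\le f(x)+X$,
$$f_\rho(x^*)-f_\rho(x)\le\min\big(\rho^{\alpha-1}\Delta,\,(d_\rho+\delta)\rho^\alpha\big)+X\,\mathbf 1\{X>\delta\rho^\alpha\}.$$
Integrating the tail bound (1) shows that the first term has mean at most $C(d_\rho+\delta)^{1-\alpha}\sigma^\alpha$. Since $\text{Prob}\{X>v\}\le C(\sigma^\alpha/v)^2$, the second has mean at most $C\sigma^{2\alpha}/(\delta\rho^\alpha)$. For $\sigma^\alpha\le\delta^2\rho^\alpha$ we obtain
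$$\mathcal Df_\rho\le C\big(\delta^{1-\alpha}+\mathbf 1\{d_\rho>\delta\}\big)\sigma^\alpha. \tag{5}$$

Let $a=\frac12(\delta/2)^{1/\alpha}$. Consider the scales $\rho=a,a^2,\dots,a^n$, and suppose $\sigma\le\delta^{2/\alpha}a^n$. Let $n(x)$ be the number of these scales with $d_\rho>\delta$.

For each such scale, some $y$ with $|y-x|\le\rho$ has $f(y)<f(x)-\delta\rho^\alpha$. Thus $f<f(x)-\delta\rho^\alpha/2$ on the ball $B(y,2a\rho)$. By Hölder continuity this ball lies in the shell $2a\rho<|z-x|<2\rho$, so the balls for different scales are disjoint. By (1), the first offspring enters the ball with probability at least $ca^N(\sigma/\rho)^\alpha$. Moreover,
$$f(x^*)-f(x)\le X-(f(x)-f(y_1))^+.$$
Taking means gives
$$\mathcal Df\le\big(C-c\,\delta a^Nn(x)\big)\sigma^\alpha. \tag{6}$$

Now set
$$\tilde f=\delta f+\frac{1-\delta}{n}\sum_{k=1}^nf_{a^k}.$$
Then $|\tilde f-f|\le a^\alpha\le\delta$. By (5) and (6),
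$$\mathcal D\tilde f\le\Big(C\delta^{1-\alpha}+\Big[\frac Cn-c\,\delta^2a^N\Big]n(x)\Big)\sigma^\alpha.$$
Take the least $n$ that makes the square bracket negative. This $n$ is bounded by a power of $1/\delta$, so $\delta^{2/\alpha}a^n\ge\exp(-\delta^{-C})$. □

*Proof of Theorem 1.* If the clock stayed bounded, then (4) would bound $\sigma_t$ away from zero, a contradiction. Thus $\tau_t\to\infty$.

By (1), the first offspring has $f<f^*+\varepsilon$ with conditional probability at least $c\sigma_t^\alpha\,\text{vol}\{x\in E:f(x)<f^*+\varepsilon\}$. Hence $\liminf f(x_t)=f^*$. It remains to show that $f(x_t)$ converges. Note that the sum of $\sigma_t^\alpha$ over the generations with $k\le\tau_t<k+1$ is at most 2.

Suppose $\beta>\alpha$, and choose $\alpha<\nu<\min(\beta,2\alpha)$. Since $f(x^*)\le f(x+\sigma W)$, Eq. (2) gives $\mathcal Df\le C_{f,\nu}\sigma_t^\nu$. These bounds are summable, because
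$$\sum_t\sigma_t^\nu\le2\sum_kD(k)^{\nu-\alpha}<\infty.$$

Suppose $\beta=\alpha<1$. Rescale $f$ so that its Hölder constant is at most one. Let $\tilde f_k$ be the function from Lemma 1 with $\delta_k=k^{-2/(1-\alpha)}$. Choose $k_0\ge2$ such that $D(k)\le\exp(-\delta_k^{-C})$ for all $k\ge k_0$, and define
$$Y_t=\tilde f_{k(t)}(x_t),\qquad k(t)=\max(k_0,\lfloor\tau_t\rfloor).$$
The index $k(t+1)$ is known before the offspring of generation $t$ are drawn. Once $\tau_t\ge k_0$, the conditional drift of $Y_t$ is at most
$$Ck(t)^{-2}\sigma_t^\alpha+2\delta_{k(t)}\mathbf 1\{k(t+1)>k(t)\}.$$
These bounds are summable, so $Y_t$ converges. Finally, $|Y_t-f(x_t)|\to0$. □

The guarantee comes from the window, and the underlying rule is free to act anywhere inside it. Two offspring suffice, whatever the number and depth of the local minima. The theorem gives no rate of convergence.

## 4 A Function that Defeats Every Rule

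We now show that the exponent $\alpha$ cannot be lowered. In the next theorem the step sizes may be chosen with full knowledge of $f$.

**Theorem 2** *Assume (ii), and let $N\ge4$ and $0<\beta<\alpha$. There exist a nonconstant $f\in C^\beta$ satisfying (i) and a number $p>0$ with the following property. For every initial point and all step sizes satisfying (iii), with probability one either $\tau_t$ stays bounded or*
$$\limsup_{T\to\infty}\frac1{\tau_T}\sum_{t<T}\sigma_t^\alpha\,\mathbf 1\{f(x_t)=\max f\}\ge p. \tag{7}$$

Before proving this, we draw its main consequence.

**Theorem 3** *Assume (i)–(iii), and let $N\ge4$ and $0<\beta<\alpha$. Then no rule converges on every $f\in C^\beta$.*

*Proof.* Suppose some rule does, and run it on the function of Theorem 2. Convergence excludes (7), so the clock is bounded with probability one. By (1) and the Borel–Cantelli lemma, the mutation lengths tend to zero.

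The values of all offspring therefore tend to $f^*$. So only finitely many evaluated points fall in the open set where $f>(f^*+\max f)/2$. Choose infinitely many disjoint balls of $E$ in this set. Almost every run misses one of them, so some fixed ball is missed with positive probability.

Subtract from $f$ a smooth bump, supported in that ball, which lowers the minimum below $f^*$. Whenever the ball is missed, the runs on the old and the new function coincide. The rule does not converge on the new function. □

The same argument explains our interest in heavy tails. Suppose a rule with standard normal mutations and $\sigma_t\le1$ converges on $1-\cos2\pi x_1$, and let $0<u<1/4$. Only finitely many generations can have all $\lambda$ mutations with first coordinate in $[u,2u]$. Hence $\sum_t\exp(-2\lambda u^2/\sigma_t^2)<\infty$ for every such $u$. The mutation lengths then tend to zero, and a smooth bump defeats the rule.

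The idea behind Theorem 2 is as follows. We dig a row of small *pits* into a plateau. The parent waits in a pit until one offspring jumps into the next, slightly lower one. At intervals the row contains a *lift*, which is a reduced copy of the whole construction. The entrance of a lift is lower than the preceding pit, but its plateau is higher.

With spacing $s$, a $C^\beta$ function needs about $s^{-\beta}$ lifts to gain unit height. Each lift takes clock time of order $s^\alpha$, so the total time is small when $\alpha>\beta$. The construction borrows from Whitney's (1935) function that is not constant on a connected critical set, and from the idea of a noise-driven ratchet (Reimann, 2002). The difficulty is that the step size may change arbitrarily at every generation.

### 4.1 The Construction

Fix $\gamma\in(\max(1,\beta),2)$ and $a\in(0,(\alpha-\beta)/2)$, and put $b=(\alpha-2a)/N$.

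There is a Koch-type curve $\Gamma:[0,1]\to R^2$ with $|\Gamma(u)-\Gamma(v)|\asymp|u-v|^{1/\gamma}$ (Assouad, 1983). After scaling, it provides for each $n$ points $\Gamma_1=0,\Gamma_2,\dots,\Gamma_n$ in the plane of the first two coordinates with
$$|j-l|^{1/\gamma}\le|\Gamma_j-\Gamma_l|\le C|j-l|^{1/\gamma}. \tag{8}$$

The construction has parameters $\eta_0,K,m,\eta,s$, which will be fixed in this order. The constants $c$ and $C$ do not depend on them. We take $K\ge1$, $2\eta_0\le1$ and $K\eta\le1$, and $s$ is a small power of $1/2$. The integer $m$ satisfies
$$K^N\sum_{d\ge m}d^{\,1-(N+\alpha)/\gamma}\le1/K. \tag{9}$$
This is possible because $N+\alpha>2\gamma$. Put
$$r=\eta s,\qquad h=r^\beta/2,\qquad n=2m\lceil4/h\rceil,\qquad g=\frac{s^a}{2n}.$$

We define an ordered list of *sites* $i=1,\dots,I$. Site $i$ has a center $z_i$, a scale $r_i$ and a value $v_i$. It occupies the ball $S_i=B(z_i,5r_i)$.

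1. The *funnel* comes first. For $\rho=1/8,1/16,\dots,s$ in turn, it has a site with center $\rho e_N$, scale $\eta_0\rho^{1+b}$ and value $2+\rho^a$. Here $e_N$ is the last coordinate vector.

2. The *chain* follows. Its $j$-th site, $1\le j\le n$, has center $s\Gamma_j$ and value $2+(n-j)g$. The chain is divided into consecutive blocks of $2m$ sites. In each block the first $m$ sites have scale $Kr$ and the others have scale $r$.

The last site of each block is a lift. All other sites are pits. The values $v_i$ decrease and lie in $[2,3]$. They measure the distance still to be travelled and are not values of the objective function.

Put $d_{il}=|z_i-z_l|$, $\omega_{il}=r_l^N/d_{il}^{N+\alpha}$ and $u=g\eta^Ns^{-\alpha}$. Define the forward and backward rates
$$F_i=(v_i-v_{i+1})\omega_{i,i+1}\ \ (i<I),\qquad F_I=K^Nu,\qquad T_i=\sum_{l<i}(v_l-v_i)\omega_{il}.$$
Call $l<i$ *blocked from $i$* if the sites $l,l+1,\dots,i$ are all pits. Let $T_i'$ be the part of $T_i$ that comes from unblocked sites. Finally, put
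$$(\theta_i,M_i)=(2\eta_0,1)\text{ on the funnel},\qquad(\theta_i,M_i)=(K\eta,K^N)\text{ on the chain}.$$

**Lemma 2** *If $s$ is small enough, given the other parameters, then all centers lie in $B(0,1/4)$ and the following hold.*

*(a) $r_i\le\theta_id_{il}$ for $l\ne i$, and $\sum_{l\ne i}(r_l/d_{il})^2\le C(\eta_0^2+K^2\eta^2)$.*

*(b) $F_ir_i^\alpha\le\theta_i^\alpha$ and $T_i\le CM_iF_i$. On the chain, $F_ir_i^\alpha\le g\theta_i^\alpha$.*

*(c) On the funnel, $T_i'=0$ and $F_i\ge c\eta_0^N$. On the chain, $T_i'\le CF_i/K$ and $F_i\ge K$.*

*Proof.* As $s\to0$, the number $n$ has order $s^{-\beta}$. So the diameter of the chain has order $s^{1-\beta/\gamma}$ and tends to zero. Also $u$ has order $s^{a+\beta-\alpha}$, so $us^a\to\infty$.

The funnel center $\rho e_N$ is at distance at least $\rho/2$ from every other center. Chain centers are at distance at least $s$ from every other center. This gives the first part of (a).

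The funnel contributes at most $C\eta_0^2\sum\rho^{2b}$ to the sum in (a). By (8), the chain contributes at most $CK^2\eta^2\sum_{d\ge1}d^{-2/\gamma}$, whether $i$ is in the chain or in the funnel. This proves (a). The upper bounds on $F_ir_i^\alpha$ follow from (a) and the definitions.

A funnel site $l$ centered at $\rho e_N$ has $\omega_{il}\le C\eta_0^N\rho^{-2a}$. It contributes at most $C\eta_0^N\rho^{-a}$ to any $T_i$. Summing a geometric series, the funnel site centered at $\rho e_N$ has $T_i\le C\eta_0^N\rho^{-a}$.

If $\rho>s$, this site has $F_i\asymp\eta_0^N\rho^{-a}$. If $\rho=s$, it has $F_i\ge\frac12(K\eta)^Ns^{a-\alpha}$, which exceeds $s^{-a}$ for small $s$. All earlier sites are blocked from it. This proves the claims for the funnel.

Now let $i$ be in the chain. The funnel contributes at most $Cs^{-a}\le u/K$ to $T_i$. A chain site $l$ that is $d$ places back contributes at most
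$$u\,(r_l/r)^N\,d^{\,1-(N+\alpha)/\gamma}.$$
Thus $T_i\le CK^Nu$. There are two cases.

- If $i=I$ or $r_{i+1}=Kr$, then $F_i\ge cK^Nu$. Every unblocked chain site of scale $Kr$ is at least $m$ places back. By (9), $T_i'\le Cu$.
- Otherwise $F_i\ge cu$, and $i$ is a pit in one of the positions $m,\dots,2m-1$ of its block. Every unblocked chain site is at least $m$ places back. By (9), $T_i'\le2u/K$.

Since $u\to\infty$, the remaining claims follow. □

Put $L=20\sqrt\lambda$. By Lemma 2(a), we may take $\eta_0$ and $K\eta$ so small that
$$\theta_i\le\frac1{8L},\qquad400\lambda\sum_{l\ne i}(r_l/d_{il})^2\le\frac1{8\lambda}. \tag{10}$$
The balls $B(z_i,2Lr_i)$ are then disjoint and lie in $B(0,1/2)$.

We next give each site a level $\ell_i$. With $\zeta=h/(4I)$, set
$$\ell_I=0,\qquad\ell_i-\ell_{i-1}=\begin{cases}h/2&\text{if $i$ is a lift}\\-\zeta&\text{if $i$ is a pit.}\end{cases}$$
Then $\ell_i\le-h/4$ for $i<I$, and $\ell_1\le-1$.

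For $i<I$ choose a smooth profile $P_i$ that equals $\ell_i$ on $[0,2]$, increases strictly on $[2,5]$, vanishes on $[5,\infty)$, and satisfies
$$P_i(4)<\ell_i+\zeta. \tag{11}$$
Put $P_I=0$ and $\xi_i(x)=(x-z_i)/r_i$. Define $G=\sum_{k\ge0}G_k$ on $R^N$, where
$$G_0=\sum_iP_i(|\xi_i|),\qquad G_{k+1}=h\sum_{i\text{ a lift}}G_k\circ\xi_i.$$

The summands of $G_{k+1}$ have disjoint supports. So for $j=0,1,2$ the derivatives of order $j$ of $G_k$ are $O(h^kr^{-jk})$. By interpolation, the $C^\beta$ norm of $G_k$ is $O(h^kr^{-\beta k})=O(2^{-k})$. Hence $G\in C^\beta$.

The function $G$ is nonpositive, vanishes outside $S=\bigcup_iS_i$, and satisfies
$$G=\sum_iP_i(|\xi_i|)+h\sum_{i\text{ a lift}}G\circ\xi_i. \tag{12}$$

The *entrance* of a pit is $B(z_i,r_i)$. The entrance of a lift is $\xi_i^{-1}(B(z_1,r_1))$, a ball of radius $r_1r$ on which $G\le\ell_i-h$. In both cases
$$G<\ell_{i-1}\text{ on the entrance of site }i\qquad(i>1). \tag{13}$$

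### 4.2 A Potential for All Step Sizes

Define
$$U(x)=100\lambda\sum_i\frac{r_i^2}{|x-z_i|^2}.$$
Since $N\ge4$, each term is superharmonic. Since $Z$ is rotation-invariant, the mean of each term at $x+\sigma Z$ is at most its value at $x$, for every $\sigma$.

If $z_i$ is a center nearest to $x$, then $|x-z_l|\ge d_{il}/2$. By (10), the terms with $l\ne i$ then sum to at most $1/(8\lambda)$. With $V_i=B(z_i,Lr_i)$, it follows that
$$U\le1\text{ outside }\bigcup_iV_i,\qquad U\ge4\lambda\text{ on }S. \tag{14}$$

Let $H_i=\{x\in V_i:U(x)\ge v_i\}$, which contains $S_i$. Let $O$ be the complement of $\bigcup_iH_i$. On $O$ we have $G=0$ and $U\le3$. Markov's inequality gives
$$\text{Prob}\{x+\sigma Z\in S\}\le3/8\qquad(x\in O,\ \sigma>0). \tag{15}$$

Fix smooth, radial, nonincreasing functions $\chi,\varphi:R^N\to[0,1]$. Let $\chi$ equal 1 on $B(0,1/2)$ and vanish outside $B(0,1)$. Let $\varphi$ equal 1 on $B(0,2)$ and vanish outside $B(0,3)$. Let $\Phi_0=\min(U,v_i)$ on $V_i$, and $\Phi_0=\chi U$ elsewhere. Our potential is the solution of
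$$\Phi=\Phi_0+\sum_i\psi_i,\qquad\psi_i=r_i^\alpha\big(-w_i\,\varphi\circ\xi_i+w_i'\,\Phi\circ\xi_i\big). \tag{16}$$
The weights are
$$w_i=\begin{cases}C_1M_iF_i&\text{if }i<I\\0&\text{if }i=I,\end{cases}\qquad w_i'=\begin{cases}F_i/\sqrt K&\text{if $i$ is a lift}\\0&\text{if $i$ is a pit,}\end{cases}$$
where $C_1$ is a constant chosen below.

By Lemma 2(b), we may take the $\theta_i$ so small that
$$w_ir_i^\alpha\le1,\qquad4w_i'r_i^\alpha\le g/2. \tag{17}$$
The right side of (16) is then a contraction on the Borel functions $R^N\to[0,4]$ that vanish outside $B(0,1)$. This defines $\Phi$. Each $\psi_i$ vanishes outside $S_i$. Furthermore $\Phi\le\chi U$ everywhere, with equality on $O$, and $\Phi\ge1$ on each $H_i$.

A copy of $G$ inside a lift has different surroundings from $G$ itself, so we allow some freedom in the selection. Call a measurable choice $x^*\in\{y_1,\dots,y_\lambda\}$ *admissible* if it is the first minimizer of $G$ in each of two cases:

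- some offspring has $G<0$;
- all offspring lie in $B(0,2)$.

**Lemma 3** *The parameters can be chosen so that, for some $A,\varepsilon>0$, every admissible selection satisfies*
$$\mathcal D\Phi\le\begin{cases}A\min(\sigma,1)^\alpha&\text{if }x\in O\\-\varepsilon\min(\sigma,1)^\alpha&\text{if }x\notin O\end{cases}\qquad\text{for all }\sigma>0.$$

*Proof.* **Step 1: the case $x\in O$.** Suppose that no offspring lies in $S$ and all mutations are shorter than $1/2$. If all offspring lie in $B(0,2)$, then $x^*=y_1$. Otherwise they all lie outside $B(0,1)$, and $\Phi(x^*)=0$. Hence, by (1) and (14),
$$\begin{aligned}\mathbb E\,\Phi(x^*)&\le4\lambda\,\text{Prob}\{y_1\in S\}+\mathbb E\big[(\chi U)(y_1)\mathbf 1\{y_1\notin S\}\big]+C\sigma^\alpha\\&\le\mathbb E\,(\chi U)(y_1)+C\sigma^\alpha.\end{aligned}$$

The function $U$ is superharmonic. The function $(1-\chi)U$ and its first two derivatives are bounded by $C$, since the centers lie in $B(0,1/4)$ and $\sum r_i^2\le1$. By (3), $\mathcal D\Phi\le C\sigma^\alpha$. Also $\mathcal D\Phi\le4$. This proves the first inequality, with $A$ independent of the parameters.

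From now on let $x\in H_i$. We will take $\varepsilon\le1/2$.

**Step 2: long steps.** Since $q$ is bounded, $\mathbb E|y_1-z_i|^{-2}\le C\sigma^{-2}$. Therefore
$$\mathbb E\,\Phi(x^*)\le\lambda\,\mathbb E\,U(y_1)\le1/8+Cr_i^2/\sigma^2.$$
As $\Phi(x)\ge1$, there is a constant $C_0\ge1$ such that $\mathcal D\Phi\le-1/2$ whenever $\sigma\ge C_0r_i$.

**Step 3: intermediate steps.** Put $\Psi=\Phi-\psi_i-v_i$, so that $\Psi(x)=0$. The value of a lift differs from every other value by at least $g$. By (14) and (17),
$$\Psi\le\begin{cases}2(v_l-v_i)&\text{on }V_l,\ l<i\\0&\text{on }V_i\\-(v_i-v_l)/2&\text{on }V_l,\ l>i\\-1&\text{elsewhere.}\end{cases} \tag{18}$$
By (1), an offspring enters $V_l$, $l\ne i$, with probability at most $C\sigma^\alpha\omega_{il}$. Thus
$$\mathbb E\,\Psi(x^*)^+\le CT_i\sigma^\alpha. \tag{19}$$

Let $\delta_i\in(0,1)$ be small, with one value on the funnel and another on the chain. Let $Q_i$ be the shell $Lr_i<|y-z_i|<2Lr_i$. On this shell $G=0$ and $\Psi\le-1$.

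If $\delta_ir_i<\sigma<C_0r_i$, then all offspring fall in $Q_i$ with probability at least $c\delta_i^{\lambda\alpha}$. By Lemma 2, each of $T_i\sigma^\alpha$, $\sup|\psi_i|$ and $\sigma^\alpha$ is at most $CM_i\theta_i^\alpha$. Hence
$$\mathcal D\Phi+\sigma^\alpha\le-c\delta_i^{\lambda\alpha}+CM_i\theta_i^\alpha. \tag{20}$$
The right side is negative when $\theta_i$ is small enough, given $M_i$ and $\delta_i$.

**Step 4: short steps.** Let $\sigma\le\delta_ir_i$. Write $\xi=\xi_i(x)$ and $\xi^*=\xi_i(x^*)$. Let $J$ be the event that some offspring lies in a site other than $S_i$. By Lemma 2(a) and (10),
$$\text{Prob}\,J\le C\sigma^\alpha\sum_{l\ne i}\omega_{il}\le C\theta_i^\alpha(\sigma/r_i)^\alpha. \tag{21}$$

The drift has four parts: the positive and negative parts of $\Psi(x^*)$, and the two terms of $\psi_i$.

*Backward jumps.* Suppose $|\xi|\le3$ and $l$ is blocked from $i$. Then $G\ge\ell_i+\zeta$ on $V_l$. By (11), an offspring in $V_l$ is selected only if all other offspring lie outside $B(z_i,4r_i)$. Each of them does so with probability at most $C\delta_i^\alpha$. So (19) improves to
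$$\mathbb E\,\Psi(x^*)^+\le C(T_i'+\delta_i^\alpha T_i)\sigma^\alpha. \tag{22}$$
For a lift this holds for every $\xi$, since then $T_i'=T_i$.

*Forward jumps.* Suppose that $i<I$ and $|\xi|\le3$, and that either $i$ is a pit or $\xi\in O$. For small $\delta_i$, each offspring has probability at least $1/2$ of lying in $B(z_i,4r_i)$ and having $G\ge\ell_i$. For a lift this follows from (12) and from (15) applied to $\xi$.

If $y_2,\dots,y_\lambda$ all do so and $y_1$ falls in the entrance of site $i+1$, then $x^*=y_1$ by (13). From (1) and (18),
$$\mathbb E\,\Psi(x^*)^-\ge\begin{cases}cF_i\sigma^\alpha&\text{on the funnel}\\c\,r_1^NF_i\sigma^\alpha&\text{on the chain.}\end{cases} \tag{23}$$

The chain bound also holds if $i=I$ and $\xi\in O$, whatever the size of $\xi$. Indeed, each offspring then has probability at least $1/2$ of lying in $B(z_I,2Lr)$ with $G=0$. If $y_2,\dots,y_\lambda$ do so and $y_1\in Q_I$, then the tie is resolved in favor of $y_1$. This has probability at least $c(\sigma/r)^\alpha\ge cF_I\sigma^\alpha$.

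*The term with $\varphi$.* Let $i<I$. Outside $J$,
$$\varphi(\xi^*)=\max_j\varphi(\xi_i(y_j)).$$
To see this, suppose $|\xi_i(y_j)|<3$. Then $G(y_j)<0$, so $x^*$ minimizes $G$ and lies in $S_i$. The shape of $P_i$ forces $|\xi^*|\le\max(2,|\xi_i(y_j)|)$.

Fix $\kappa\in(0,\min(\alpha,2-\alpha))$. By (21), and by (2) with $\nu=\alpha+\kappa$, this term of $\psi_i$ has drift at most
$$Cw_i(\delta_i^\kappa+\theta_i^\alpha)\sigma^\alpha. \tag{24}$$
If $|\xi|>3$, then $\varphi(\xi)=0$, while $y_1$ enters $B(z_i,r_i)$ with probability at least $c(\sigma/r_i)^\alpha$. In that case the drift is at most
$$w_i(-c+C\theta_i^\alpha)\sigma^\alpha. \tag{25}$$

*The term with $\Phi$.* Let $i$ be a lift. The points $\xi_i(y_j)$ are offspring of $\xi$ with step size $\sigma/r\le1$. Outside $J$, Eq. (12) gives
$$G(y_j)=P_i(|\xi_i(y_j)|)+hG(\xi_i(y_j)).$$
The first summand takes its least value $\ell_i\le0$ when $\xi_i(y_j)\in B(0,2)$, and this ball contains the support of $G$.

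Suppose some $G(\xi_i(y_j))<0$, or all $\xi_i(y_j)$ lie in $B(0,2)$. Then the same indices minimize $G(y_j)$ and $G(\xi_i(y_j))$. Moreover some $G(y_j)<0$, or all $y_j$ lie in $B(0,2)$, so $x^*$ is the first minimizer. Thus $\xi^*$ is admissible outside $J$. On $J$ we replace it by the first minimizer, which changes $\Phi(\xi^*)$ by at most 4.

If the lemma holds for step size $\sigma/r$, this term of $\psi_i$ therefore has drift at most
$$w_i'\big(A\,\mathbf 1\{\xi\in O\}-\varepsilon\,\mathbf 1\{\xi\notin O\}+C\theta_i^\alpha\big)\sigma^\alpha. \tag{26}$$
We may assume this by induction on $k$, proving the lemma for all $\sigma>r^k$. For $k=1$ no step at a lift is short, so (26) is not used.

**Step 5: choice of the parameters.** Combine (19) and (22)–(26) with Lemma 2. For short steps,
$$\mathcal D\Phi\le(b_i+e_i)F_i\sigma^\alpha,\qquad e_i=CM_i(\delta_i^\kappa+\theta_i^\alpha),$$
where $b_i$ is given in the following table.

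| Case | Position of the parent | $b_i$ |
|---|---|---|
| 1 | $i<I$ and $\lvert\xi\rvert>3$ | $(C-cC_1)M_i+A$ |
| 2 | funnel, $\lvert\xi\rvert\le3$ | $-c$ |
| 3 | lift, $\xi\notin O$ | $C/K-\varepsilon/\sqrt K$ |
| 4 | any other position on the chain | $C/K-c\,r_1^N+A/\sqrt K$ |

The constants $c$, $C$ and $A$ in Case 1 do not depend on $C_1$. We make the choices in this order.

1. Fix $C_1$ so that $b_i\le-2$ in Case 1.
2. Choose the funnel value of $\delta_i$, and then $\eta_0$, so small that $e_i\le|b_i|/2$ on the funnel. We also require that (17) holds and the right side of (20) is negative there, and that (10) holds once $K\eta$ is small.
3. By Lemma 2(c), short steps on the funnel now have drift at most $-c\eta_0^N\sigma^\alpha$. Set $\varepsilon=\min(1/2,c\eta_0^N)$. The number $r_1=\eta_08^{-1-b}$ is also fixed.
4. Choose $K\ge2$ so that $b_i\le-2/K$ in Cases 3 and 4. Then choose $m$ by (9).
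5. Choose the chain value of $\delta_i$, and then $\eta$, so small that $e_i\le1/K$ on the chain, (10) and (17) hold, and the right side of (20) is negative.
6. Choose $s$ by Lemma 2.

Since $F_i\ge K$ on the chain, short steps there have drift at most $-\sigma^\alpha$. This completes the induction. □

### 4.3 Proof of Theorem 2

Let $\Lambda\ge10$. Extend $G$ and $\Phi$ from the cube $[-\Lambda/2,\Lambda/2]^N$ to functions $\bar G$ and $\bar\Phi$ of period $\Lambda$. Set
$$f(x)=\bar G(\Lambda x).$$
Then $f\in C^\beta$, $\max f=0$ and $f^*\le-1$. The sequence $\Lambda x_t$ is a $(1,\lambda)$-ES on $\bar G$ with step sizes $\Lambda\sigma_t\le\Lambda$.

By periodicity it suffices to consider a parent $x$ in the central cube. By (1), the probability that some offspring enters one of the balls $B(\Lambda k,1)$, with $k$ a nonzero integer vector, is at most
$$C\sigma^\alpha\sum_{k\ne0}(\Lambda|k|)^{-N-\alpha}\le C\Lambda^{-N}\min(\sigma,1)^\alpha\qquad(\sigma\le\Lambda).$$
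Outside this event, $\bar G=G$ and $\bar\Phi=\Phi$ at every offspring. For large $\Lambda$, Lemma 3 therefore gives
$$\mathcal D\bar\Phi\le\big(-\varepsilon/2+(A+\varepsilon)\mathbf 1\{x\in O\}\big)\min(\sigma,1)^\alpha.$$

Recall that $G=0$ on $O$, and note that $\sigma_t\le\min(\Lambda\sigma_t,1)\le\Lambda\sigma_t$. Put $p=\varepsilon/(2(A+\varepsilon)\Lambda^\alpha)$. Then
$$\bar\Phi(\Lambda x_T)+\frac\varepsilon2\Big(\tau_T-\frac1p\sum_{t<T}\sigma_t^\alpha\,\mathbf 1\{f(x_t)=0\}\Big) \tag{27}$$
is a supermartingale with bounded increments. If $\tau_T\to\infty$ and (7) fails, then (27) tends to $+\infty$. That event has probability zero. □

The failure is not a matter of rare accidents. Take expectations in (27) with a constant step size. The expected fraction of generations spent at the global maximum then has lower limit at least $p$, and $p$ does not depend on the step size. In the same way, every deterministic schedule with $\tau_t\to\infty$ has $\limsup_t\text{Prob}\{f(x_t)=\max f\}\ge p$. For such schedules even convergence in probability fails.

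## 5 Conclusion

We have determined the smoothness at which a $(1,\lambda)$-ES can be made to converge to the global minimum value, rather than merely locate it. Under conditions ($i$)–($iii$) and for $N\ge4$, the critical Hölder exponent equals the tail index $\alpha$ of the mutations. For $0<\beta<1$ the answer is complete: some rule converges on every $C^\beta$ function if and only if $\alpha\le\beta$. The threshold is the same for every fixed $\lambda\ge2$, and no amount of memory in the rule moves it.

Three cases remain open. The first is the borderline $\alpha=\beta\in[1,2)$, which includes Cauchy mutations on Lipschitz functions. The other two are the negative result in dimensions below four and the threshold for tail indices $\alpha\ge2$.
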